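# A quantum advantage for constant-depth policies from lattice assumptions

Claude

*Autonomous unpublished manuscript*

Variational quantum policies are known to outperform efficient classical agents in environments built from the discrete logarithm problem, if that problem is classically hard. The policies involved run a version of Shor's algorithm. In this work, we show that constant depth is enough for a separation, under lattice assumptions. We construct an efficiently simulable classical environment with exponentially many actions, and a policy that attains a value close to 1 in it. The policy runs a noiseless constant-depth circuit of nearest-neighbor gates on a square grid and measures every qubit once. Every polynomial-size classical agent has an exponentially small value, assuming the hardness of learning with errors (LWE) and a lattice knowledge assumption. In a variant where the quantum agent postpones some measurements by one step, LWE alone suffices. In neither case does any gate depend on a measurement outcome. Under the two assumptions, this lowers the depth of single-round, efficiently verifiable quantum advantage with two-qubit gates from doubly logarithmic to constant.

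## I. INTRODUCTION

Much of the interest in variational quantum circuits (VQCs) comes from the hope that shallow circuits can already be useful. Jerbi *et al.* [1] examined this hope in reinforcement learning (RL). They introduced raw-VQC policies, which act by sampling a measurement outcome, and softmax-VQC policies, which act on estimated expectation values. Building on Ref. [2], they proved that quantum agents outperform all efficient classical agents in certain environments, provided that discrete logarithms are classically hard.

The circuits behind that separation are not shallow, and Ref. [1] raises the problem of obtaining classical hardness at constant depth. The route it suggests, through hard expectation values, meets serious obstacles. Mean values of product observables in constant-depth circuits on a two-dimensional grid can be estimated classically [3], and their magnitudes can be estimated for any connectivity [4]. These algorithms do not apply to a raw policy that uses its entire measurement record as an action. Such a policy faces another difficulty: an efficient classical environment must be able to tell its actions from those of a classical agent, and reward them.

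In this work, we construct such an environment. A fixed constant-depth policy on a grid completes an episode with probability close to 1. Assuming LWE and a lattice knowledge assumption, both against classical circuits, every polynomial-size classical agent does so with exponentially small probability, however it was trained. If the quantum agent may keep some qubits for one step, we need only LWE. The classical bound also applies to agents that use constant-depth grid circuits only to estimate Pauli expectation values, as softmax-VQC agents do.

The main obstacle is that lattice-based tests of quantumness use arithmetic modulo a growing integer. We represent each integer as the sum of many six-bit digits, and each linear constraint as a network in which these digits act as currents. The resulting computation is a Clifford circuit on qudits of fixed dimension, applied to a product state, so it can be parallelized without feed-forward. Each digit carries a constant amount of phase noise, which the environment removes by averaging over paths in the networks.

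Our results are asymptotic, with very large polynomial overheads, and concern noiseless circuits. They compare what policies can achieve. The quantum policy is given explicitly, and we make no claim about finding it by policy gradient.

Sec. II discusses earlier work. Sec. III introduces the agents, assumptions and tests. Sec. IV constructs the circuit. Sec. V defines the environments and states the separations. Proofs are deferred to the Appendices.

## II. RELATED WORK

Constant-depth quantum circuits unconditionally outperform several classes of shallow classical circuits [5, 6]. Ref. [6] lists as open whether they outperform constant-depth threshold circuits on a search problem. Grier and Schaeffer [7] gave a two-round task for constant-depth grid circuits whose classical solution is $\oplus\mathsf L$-hard. That task remains solvable in classical polynomial time. Hardness results for sampling from constant-depth circuits [8, 9] do not provide an efficient classical test of the samples.

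Brakerski *et al.* [10] constructed an interactive test of quantumness from LWE. Such tests [11, 12], as well as the core of Shor's algorithm [13], can be run in constant quantum depth with mid-circuit measurements and classical feed-forward. Arabadjieva *et al.* [14] obtained a single-round test from a knowledge assumption. The result closest to ours is due to Gheorghiu [15]. Under lattice-based assumptions, it gives a verifiable advantage without feed-forward, either in doubly logarithmic depth or in constant depth with gates of unbounded fan-in.

We take the two-challenge structure from Ref. [10], and the use of two indistinguishable key types with an extractor from Ref. [14]. We also use gadget trapdoors [16], lossy LWE matrices [17], and gate teleportation [8, 18]. Our sparse linear system is in the spirit of Ref. [19], and path averaging is borrowed from work on group synchronization [20]. The new ingredients are a test based on a quadratic phase and its realization by networks of bounded digits.

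## III. AGENTS, ASSUMPTIONS AND TESTS

### A. Agents

Everything is indexed by a security parameter $\lambda$, and inequalities are understood for large enough $\lambda$. The value of an agent is its expected total reward in one episode.

A *classical agent* is a family of randomized circuits of size $\mathrm{poly}(\lambda)$ that map a state and a memory string to an action and a new memory string. The initial memory is arbitrary. This covers neural-network policies of polynomial size and precision, after any amount of training.

**Definition 1 (grid policy).** *A grid policy of depth $D$ is a raw-VQC policy on $\mathrm{poly}(\lambda)$ qubits of a square grid, initialized to $|0\rangle$. Each of its $D$ layers consists of rotations $R_y$ or $R_z$, followed by CZ gates on a fixed matching of the grid. Each rotation angle is a component of the state $s$. The action is the string obtained by measuring all qubits.*

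*A delayed grid policy spreads such a circuit over two steps. It measures some qubits to produce its first action. It then applies the last layers to the remaining qubits, with angles from the second state, and measures them.*

### B. Hardness assumptions

We fix the following parameters, with no attempt at optimization:

$$
\begin{gathered}
n=2\lambda^2,\qquad m=\lambda^3,\qquad E=\lambda^7,\\
K=2^\ell\in[\lambda^{108},2\lambda^{108}),\qquad L=63K,\qquad q=2^\kappa\in[\lambda^{120},2\lambda^{120}).
\end{gathered}
$$

They satisfy

$$
L(E+1)<\frac{q}{4m},\qquad m\ge 2(n+1)\kappa+\lambda,\qquad q^\lambda2^{-n/4}\le2^{-\lambda}. \tag{1}
$$

**Assumption 1 (LWE [21]).** *Let $B\in\mathbb Z_q^{m\times\lambda}$ and $h\in\mathbb Z_q^\lambda$ be uniform, and let $f\in\mathbb Z^m$ have independent discrete Gaussian entries of parameter $2\sqrt\lambda$. No polynomial-size classical circuit family distinguishes $(B,Bh+f)$ from uniform with non-negligible advantage.*

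**Assumption 2 (lattice knowledge).** *For every polynomial-size deterministic classical circuit family $\mathcal A$ there is another such family $\mathcal E$ with the following property. For uniform $\bar A\in\mathbb Z_q^{m\times(n+1)}$ and $y=\mathcal A(\bar A)$,*

$$
\Pr\Big[\min_t\|y-\bar At\|_\infty\le L\ \text{ and }\ \|y-\bar A\,\mathcal E(\bar A)\|_\infty>L\Big]=o(1),
$$

*where distances are taken modulo $q$.*

Assumption 2 says that a classical circuit producing a point very close to a random lattice knows the nearby lattice point. It is a non-uniform form of the assumption introduced in Ref. [22] and used in Ref. [14]. It is less standard than LWE, and assumptions of this kind fail for quantum algorithms [23]. However, a single-round test cannot be proved sound by a black-box reduction to a quantum-secure falsifiable assumption [24].

### C. Keys and tests

We use the following trapdoor [16]. For $n'\in\{n,n+1\}$, one can efficiently sample a matrix $A'\in\mathbb Z_q^{m\times n'}$, negligibly close to uniform, with an efficient map $\mathrm{Inv}:\mathbb Z_q^m\to\mathbb Z_q^{n'}$ such that

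$$
\mathrm{Inv}(A't+e)=t\quad\text{whenever }\|e\|_\infty<q/(4m). \tag{2}
$$

Explicitly, stack a uniform matrix $A_0$ on top of $G-RA_0$, where $R$ is a uniform binary matrix and $G$ stacks $I,2I,\dots,2^{\kappa-1}I$. Closeness to uniform follows from the leftover hash lemma. Multiplying $A't+e$ by $(R\,|\,I)$ gives $Gt$ up to errors below $q/4$, which determines $t$ bit by bit.

A *key* is a matrix $(A\,|\,u)\in\mathbb Z_q^{m\times(n+1)}$, and we write $H=(A\,|\,u\,|\,I_m)$. There are two types.

- A *uniform key* is sampled with a trapdoor for $(A\,|\,u)$.
- A *planted key* has a trapdoor for $A$, and $u=-Aw-\xi$ for uniform $w\in\{0,1\}^n$ and $\xi\in\{-E,\dots,E\}^m$. The secret vector $\delta=(w,1,\xi)$ satisfies $H\delta\equiv0\pmod q$ and $\|\delta\|_1\le2\lambda^{10}$.

A *preimage* of $y\in\mathbb Z_q^m$ is a vector $z=(x,b,e)\in\{0,\dots,L\}^{n+1+m}$ with $Hz\equiv y\pmod q$. Define, modulo 2,

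$$
Q(x)=\sum_{i=1}^{n/2}x_{2i-1}x_{2i},\qquad \Delta(x)=Q(x)+Q(x+w).
$$

Our environments use three tests.

- The *preimage test* accepts $(y,z)$ if $z$ is a preimage of $y$.
- The *image test*, for a uniform key, accepts $y$ if it has a preimage. This can be decided using Eq. (2).
- The *phase test*, for a planted key, accepts $y$ and $\varphi\in\mathbb R^{n+1+m}$ with probability

$$
\tfrac12\Big(1+(-1)^{\Delta(\mathrm{Inv}(y))}\cos\langle\varphi,\delta\rangle\Big). \tag{3}
$$

Since $q$ is even, $\Delta$ is well defined on $\mathbb Z_q^n$. We also allow a failure symbol $\varphi=\bot$, for which the cosine is taken to be 0. Real numbers are computed with exponentially small error, which affects none of our bounds.

Suppose that $y$ has a preimage $(x,b,e)$ under a planted key. Then $y\equiv A(x-bw)+(e-b\xi)$, so $\mathrm{Inv}(y)\equiv x-bw$ by Eqs. (1) and (2). As $\Delta$ is invariant under shifts by $w$,

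$$
\Delta(\mathrm{Inv}(y))=\Delta(x). \tag{4}
$$

## IV. THE CONSTANT-DEPTH CIRCUIT

To motivate the construction, consider first a deep circuit. It prepares a uniform superposition over $z$ and measures $y=Hz$. For a planted key, this leaves a superposition along a line in direction $\delta$. It then applies the sign $(-1)^{Q(x)}$, which is constant along this line if $\Delta(x)=0$ and alternates otherwise. Fourier sampling returns a vector $\varphi$ with $\langle\varphi,\delta\rangle$ close to $\pi\Delta(x)$ modulo $2\pi$. We now reproduce this behavior with registers of constant size.

### A. A sparse linear system

The first step removes the large coefficients of $H$ while keeping $\delta$ short.

**Lemma 1.** *Given $H$, one can efficiently compute $M\in\{0,\pm1\}^{J\times N}$, an integer matrix $P$ and a rational matrix $\Lambda$, with $J,N=O(\lambda^6\log\lambda)$, such that:*

1. *every row and column of $M$ has at most three nonzero entries;*
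2. *$PM\equiv(H\,|\,0)\pmod q$;*
3. *for every integer vector $\delta$ with $H\delta\equiv0\pmod q$, the vector $\Lambda\delta$ is integral, starts with $\delta$, and satisfies $M\Lambda\delta=0$ and $\|\Lambda\delta\|_\infty\le4\|\delta\|_1$.*

The proof is in Appendix A.

### B. Networks of digits

A *butterfly* is a directed graph with layers $0,\dots,\ell$, each a copy of $\{0,1\}^\ell$. A node of layer $i-1$ points to the two nodes of layer $i$ that agree with it outside bit $i$. There are $2K\ell$ edges and exactly one path from each input to each output. Every edge lies on a fraction $1/(2K)$ of these $K^2$ paths.

For each row $j$ of $M$ we build a separate network, consisting of:

- a *hub* of $K$ nodes;
- two *loops*, each a butterfly whose input and output layers are both identified with the hub;
- for each $i$ with $M_{ji}\ne0$, an *arm*, which is a butterfly from the hub to a new set of $K$ nodes called port $(j,i)$.

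We attach a digit $v_f\in\{0,\dots,63\}$ to each edge $f$, and $K$ digits $v_{i,k}\in\{0,\dots,63\}$ to each column $i$ of $M$. Let $V$ be the total number of digits. Column $i$ represents the integer $Z_i=\sum_kv_{i,k}\in\{0,\dots,L\}$. We write $z(v)=(x(v),b(v),e(v))$ for the first $n+1+m$ of these totals.

Define a linear map $S$, with one component per node $\nu$, by

$$
(Sv)_\nu=\sum_{f\text{ into }\nu}v_f-\sum_{f\text{ out of }\nu}v_f+M_{ji}v_{i,k}. \tag{5}
$$

The last term is present only when $\nu$ is the $k$-th node of port $(j,i)$. Each component involves at most 14 digits, so $|(Sv)_\nu|\le882$. Hence $Sv$ is determined by its residue modulo $r=2048$.

Summing Eq. (5) over network $j$ cancels all edge digits and leaves $(MZ)_j$. From $\sigma=Sv\bmod r$ one can therefore compute

$$
y(\sigma)=PMZ\equiv Hz(v)\pmod q. \tag{6}
$$

The same procedure defines $y(\sigma)$ for arbitrary $\sigma$, using representatives in $[-r/2,r/2)$.

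### C. Circuit definition

Let $\omega=e^{2\pi\mathrm i/r}$. We use one qudit of dimension $r$ for each digit and each node.

1. Prepare each digit qudit in $\frac18\sum_{a=0}^{63}|a\rangle$ and each node qudit in $|0\rangle$.
2. Add $Sv$, modulo $r$, to the node qudits.
3. Apply the sign $(-1)^{Q(x(v))}$.
4. Measure the node qudits, obtaining $\sigma$.
5. Measure the digit qudits in the Fourier basis $r^{-V/2}\sum_v\omega^{\theta\cdot v}|v\rangle$, obtaining $\theta\in\mathbb Z_r^V$.

For the preimage test, step 5 is replaced by a measurement of $v$. Steps 2 and 3 are Clifford operations in the fixed dimension $r$, which leads to the next lemma (see Appendix B).

**Lemma 2.** *There is a grid policy of depth $D$, for an absolute constant $D$, that implements this circuit. Its angles are efficiently computable from the key, and so is a map that turns its action into a sample of $(\sigma,\theta)$. There is also a delayed grid policy of depth $D$ whose first action yields $\sigma$ and whose second state selects the basis of step 5.*

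### D. Decoding the phases

It remains to turn $\theta$ into a vector $\varphi$. For a directed path $p$, write $[p]=\omega^{\sum_{f\in p}\theta_f}$. In network $j$, let $p^1_{ac}$ and $p^2_{ac}$ be the paths from hub node $a$ to hub node $c$ through the two loops. Let $p^{ji}_{ck}$ be the path from $c$ to node $k$ of port $(j,i)$. The symbol $\operatorname{avg}$ denotes a uniform average.

The decoder first fixes a phase reference for each hub. It computes

$$
g_a(c)=[p^1_{ac}],\qquad T_a=\operatorname*{avg}_{c,c'}\ g_a(c)\,[p^2_{cc'}]\,\overline{g_a(c')},
$$

and sets $g^j=g_a$ for the first $a$ that maximizes $\operatorname{Re}T_a$. It then transports these references along the arms and computes

$$
\begin{aligned}
h_{ji}(k)&=\operatorname*{avg}_c\ g^j(c)\,[p^{ji}_{ck}],\\
\Gamma_i&=\operatorname*{avg}_k\ \omega^{\theta_{i,k}}\prod_{j:M_{ji}=1}\overline{h_{ji}(k)}\prod_{j:M_{ji}=-1}h_{ji}(k).
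\end{aligned}\tag{7}
$$

It returns $\varphi(\theta)=\Lambda^{\mathsf T}(\arg\Gamma_1,\dots,\arg\Gamma_N)$, or $\bot$ if some $\Gamma_i$ vanishes. The decoder uses no secret information and runs in polynomial time. Its comparisons and zero tests can be done exactly in the fixed field $\mathbb Q(\omega)$.

**Lemma 3.** *Let $\eta\in\mathbb Z_r^V$ have independent components, each satisfying $\mathbb E\,\omega^{\eta_\bullet}=63/64$. Let $\tau$ be any assignment of elements of $\mathbb Z_r$ to the nodes, and set $\theta=\eta+S^{\mathsf T}\tau$. For every planted key, with probability at least $1-2^{-\lambda}$,*

$$
\cos\langle\varphi(\theta),\delta\rangle\ge\cos(1/\lambda).
$$

The proof is in Appendix C.

## V. QUANTUM ADVANTAGE OF CONSTANT-DEPTH POLICIES

### A. Advantage over any efficient classical agent

We define two environments with the cliffwalk structure of Ref. [1]. An episode has $\lambda$ stages, each with a fresh key. Failing a stage ends the episode with no reward, and passing all stages gives reward 1. States contain the stage number, the key and the angles of Lemma 2. The environment converts actions into $y$, $z$ and $\varphi$ by the public maps of Sec. IV.

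- **Cliffwalk-LWE.** A stage has one step. The key is uniform or planted with equal probability, and its type is not announced. The environment applies the image test to a uniform key and the phase test to a planted key.
- **Delayed-LWE.** A stage has two steps and a planted key. The first action determines $y$. The second state records this action and adds a uniform challenge bit, which selects the preimage test or the phase test. The second action then determines $z$ or $\varphi$.

Both environments can be simulated in classical polynomial time. Both are Markov decision processes, since the secret data of a stage are independent of the rest of the observed history once the key is given.

**Theorem 1.** *There is an absolute constant $D$ such that the following holds for all large enough $\lambda$.*

1. *In Cliffwalk-LWE, a grid policy of depth $D$ has value at least $1-1/\lambda$. Under Assumptions 1 and 2, every classical agent has value at most $(4/5)^\lambda$.*
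2. *In Delayed-LWE, a delayed grid policy of depth $D$ has value at least $1-1/\lambda$. Under Assumption 1, every classical agent has value at most $(4/5)^\lambda$.*

*In the classical bounds, the threshold on $\lambda$ may depend on the agent.*

The theorem follows by applying the next two lemmas to each of the $\lambda$ stages. They are proven in Appendices D and E.

**Lemma 4 (quantum performance).** *For every key and its secret data, the policies of Lemma 2 pass the applicable image and preimage tests with certainty, and the phase test with probability at least $1-\lambda^{-2}$.*

**Lemma 5 (classical hardness).** *Under the respective assumptions of Theorem 1, a classical agent passes a stage with probability at most $3/4+o(1)$, uniformly over the stage number and its memory at the start of the stage.*

### B. Advantage over expectation-value policies

In the benchmarks of Ref. [1], softmax policies perform better than raw policies. For constant-depth grid circuits and large action spaces, the ranking can be reversed.

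Call a *Pauli-readout agent* a classical agent that may also run, at each step, polynomially many grid circuits of its choice, of polynomial size and any fixed depth. Each run starts afresh and returns the $\pm1$ outcome of one Pauli string. This includes softmax-VQC agents on such circuits whose observables are polynomial-length sums of Pauli strings, estimated term by term.

**Corollary 1.** *Under the same assumptions, the classical bounds of Theorem 1 hold for Pauli-readout agents.*

### C. Sampling and search

The first part of Theorem 1 also has consequences outside RL. Let $\pi$ be its grid policy. Call an action *valid* for a state $s$ of Cliffwalk-LWE if it passes with probability at least $9/10$ given $s$.

**Corollary 2.** *Under Assumptions 1 and 2, no polynomial-size classical circuit family samples from $\pi(\cdot|s)$ within total variation distance $1/5$ on all reachable states. Moreover, $\pi$ finds a valid action with probability at least $1-10\lambda^{-2}$ on every such state, while polynomial-size classical circuits succeed with probability at most $5/6+o(1)$ on a random initial state.*

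This gives a conditional answer to the question of Ref. [6], for threshold circuits and for all polynomial-size circuits. Both corollaries are proven in Appendix F.

## VI. CONCLUSION AND OUTLOOK

We have constructed an efficient classical environment in which a memoryless constant-depth grid policy is nearly optimal and all efficient classical agents fail, assuming LWE and lattice knowledge. Keeping qubits for one step removes the second assumption. In both cases, the environment performs all the classical processing of the measurement outcomes, after they have been reported.

Several questions remain. Our networks absorb the phase noise inherent in bounded digits, but we do not know how to protect them against general hardware noise. We have also not produced constant-depth circuits with hard expectation values, so the case of memoryless policies with few actions remains open. Finally, it would be interesting to reduce the polynomial overhead, and to learn whether such policies can be reached by training.

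---

[1] S. Jerbi, C. Gyurik, S. Marshall, H. J. Briegel, and V. Dunjko, Variational quantum policies for reinforcement learning, arXiv:2103.05577 (2021).

[2] Y. Liu, S. Arunachalam, and K. Temme, A rigorous and robust quantum speed-up in supervised machine learning, *Nature Physics* **17**, 1013 (2021).

[3] S. Bravyi, D. Gosset, and R. Movassagh, Classical algorithms for quantum mean values, *Nature Physics* **17**, 337 (2021).

[4] M. Coudron, M. J. Gullans, J. Nelson, J. Rajakumar, and S. J. S. Tan, Polynomial-time additive-error estimation of output probabilities for shallow quantum circuits, arXiv:2610.02146 (2026).

[5] S. Bravyi, D. Gosset, and R. König, Quantum advantage with shallow circuits, *Science* **362**, 308 (2018).

[6] M. de Oliveira and M.-H. Hsieh, Shallow quantum circuits beat prime modular circuits, arXiv:2612.06204 (2026).

[7] D. Grier and L. Schaeffer, Interactive shallow Clifford circuits: quantum advantage against NC¹ and beyond, in *STOC* (2020).

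[8] B. M. Terhal and D. P. DiVincenzo, Adaptive quantum computation, constant depth quantum circuits and Arthur-Merlin games, *Quantum Information and Computation* **4**, 134 (2004).

[9] J. Bermejo-Vega, D. Hangleiter, M. Schwarz, R. Raussendorf, and J. Eisert, Architectures for quantum simulation showing a quantum speedup, *Physical Review X* **8**, 021010 (2018).

[10] Z. Brakerski, P. Christiano, U. Mahadev, U. Vazirani, and T. Vidick, A cryptographic test of quantumness and certifiable randomness from a single quantum device, in *FOCS* (2018).

[11] S. Hirahara and F. Le Gall, Test of quantumness with small-depth quantum circuits, in *MFCS* (2021).

[12] Z. Liu and A. Gheorghiu, Depth-efficient proofs of quantumness, *Quantum* **6**, 807 (2022).

[13] Y. Wu, Y. Zhang, X. Zhang, C. Wang, and X. Yuan, Quantum advantage with adaptive shallow circuits, arXiv:2608.15545 (2026).

[14] P. Arabadjieva, A. Gheorghiu, V. Gitton, and T. Metger, Single-round proofs of quantumness from knowledge assumptions, in *ITCS* (2025).

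[15] A. Gheorghiu, Verifiable quantum advantage in extremely low depth, arXiv:2609.01448 (2026).

[16] D. Micciancio and C. Peikert, Trapdoors for lattices: simpler, tighter, faster, smaller, in *EUROCRYPT* (2012).

[17] S. Goldwasser, Y. Kalai, C. Peikert, and V. Vaikuntanathan, Robustness of the learning with errors assumption, in *ICS* (2010).

[18] D. Gottesman and I. L. Chuang, Demonstrating the viability of universal quantum computation using teleportation and single-qubit operations, *Nature* **402**, 390 (1999).

[19] B. Applebaum, Y. Ishai, and E. Kushilevitz, Cryptography with constant input locality, *Journal of Cryptology* **22**, 429 (2009).

[20] E. Abbe, L. Massoulié, A. Montanari, A. Sly, and N. Srivastava, Group synchronization on grids, *Mathematical Statistics and Learning* **1**, 227 (2018).

[21] O. Regev, On lattices, learning with errors, random linear codes, and cryptography, *Journal of the ACM* **56**, 34 (2009).

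[22] J. Loftus, A. May, N. P. Smart, and F. Vercauteren, On CCA-secure somewhat homomorphic encryption, in *Selected Areas in Cryptography* (2011).

[23] T. Debris-Alazard, P. Fallahpour, and D. Stehlé, Quantum oblivious LWE sampling and insecurity of standard model lattice-based SNARKs, in *STOC* (2024).

[24] K. Tomer and M. Zhandry, On the cryptographic foundations of interactive quantum advantage, arXiv:2510.05082 (2025).

[25] A. Barenco *et al.*, Elementary gates for quantum computation, *Physical Review A* **52**, 3457 (1995).

[26] C. McDiarmid, On the method of bounded differences, in *Surveys in Combinatorics* (1989).

## Appendix A: Proof of Lemma 1

Write $H=\sum_{t=0}^{\kappa-1}2^tH_t$ with binary matrices $H_t$. For each row $a$ of $H$, introduce carry variables $c_{a,1},\dots,c_{a,\kappa}$, set $c_{a,0}=0$, and consider the linear forms

$$
F_{a,t}=(H_tz)_a+c_{a,t}-c_{a,t+1}-c_{a,t+1},\qquad 0\le t<\kappa.
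$$

Their weighted sum telescopes:

$$
\sum_t2^tF_{a,t}=(Hz)_a-q\,c_{a,\kappa}. \tag{A1}
$$

We make this system sparse in two steps.

First, replace each occurrence of a variable $X$ by a separate copy $X^{(1)},X^{(2)},\dots$, and add the forms $X-X^{(1)}$, $X^{(1)}-X^{(2)}$, and so on.

Second, each $F_{a,t}$ now reads $\pm Y_1\pm\dots\pm Y_k$ with distinct variables and $k\ge2$. Introduce new variables $p_1,\dots,p_{k-1}$ and replace it by the forms

$$
\pm Y_1-p_1,\qquad p_1\pm Y_2-p_2,\qquad\dots,\qquad p_{k-1}\pm Y_k.
$$

Let $M$ be the matrix of the resulting system, with the variables $z$ listed first. Each form has at most three variables, and each variable occurs in at most three forms. Both dimensions are $O(m\kappa(n+m))=O(\lambda^6\log\lambda)$. Every original $F_{a,t}$ is an explicit integer combination of the new forms, so Eq. (A1) provides $P$.

To define $\Lambda\delta$, set $z=\delta$ and $c_{a,t+1}=((H_t\delta)_a+c_{a,t})/2$. Give each copy the value of its original, and each $p_i$ the value of the corresponding partial sum. This assignment is linear in $\delta$ and makes every form vanish. We have

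$$
c_{a,t}=2^{-t}\sum_{t'<t}2^{t'}(H_{t'}\delta)_a .
$$

The sum is congruent to $(H\delta)_a$ modulo $2^t$, so $c_{a,t}$ is an integer when $H\delta\equiv0\pmod q$. By induction $|c_{a,t}|\le\|\delta\|_1$, and hence every partial sum is at most $4\|\delta\|_1$ in absolute value. ∎

## Appendix B: Proof of Lemma 2

Step 2 is a product of gates $|a,a'\rangle\mapsto|a,a'\pm a\rangle$. Step 3 is a product of gates $|a,a'\rangle\mapsto\omega^{(r/2)aa'}|a,a'\rangle$, one for each pair of digits $v_{2i-1,k},v_{2i,k'}$ with $i\le n/2$. These gates, like SWAP, map Weyl operators $X^\alpha Z^\beta$ over $\mathbb Z_r$ to Weyl operators under conjugation, up to phases.

Using SWAP gates, arrange both steps as a nearest-neighbor brickwork circuit on a line, with polynomially many layers. Pad it with idle qudits and identity gates so that its shape does not depend on the key.

Place the input qudits in the first column of a grid. For each later layer, add two columns of horizontally adjacent pairs in the state $r^{-1/2}\sum_a|a,a\rangle$. Apply all layers simultaneously, the first to the input column and each later one to the right column of its pairs. Then perform a Bell measurement between each output qudit of a layer and the left qudit of the next pair.

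Operations on disjoint qudits commute. The result is therefore the same as applying the layers in order and teleporting between them without correction. Each teleportation inserts a Weyl operator determined by its outcome, and these operators can be efficiently commuted to the end. The last column thus holds the ideal state after step 3, up to a Weyl operator computable from the key and the Bell outcomes.

A Weyl operator only shifts the outcomes of measurements in the computational and Fourier bases. Subtracting these known shifts gives exact samples of $(\sigma,\theta)$ or $(\sigma,v)$.

Store each qudit in 11 qubits of a $4\times4$ block. The procedure has a constant number of rounds, and each operation acts on at most two adjacent blocks. Only finitely many different operations occur. A fixed pattern of rotations and nearest-neighbor CZ gates implements all of them exactly, with angles from a finite set [25]. This gives a grid policy of constant depth.

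For the delayed policy, the first action contains all outcomes except those of the digit qudits in the last column. The second state specifies whether an inverse Fourier transform is applied to each of these before it is measured. ∎

## Appendix C: Proof of Lemma 3

Set $\mu=63/64$, $\rho=\mu^\ell$ and $\varepsilon=K^{-1/3}$. Since $\log_2(64/63)<1/40$, we have $\rho\ge K^{-1/40}$.

### 1. A concentration bound

Suppose that $Y$ is an average of complex numbers of modulus 1 and depends on at most $7K\ell$ independent variables. Suppose also that each variable affects at most a fraction $1/K$ of the terms. Changing one variable then moves $Y$ by at most $2/K$. McDiarmid's inequality [26], applied to the real and imaginary parts, gives

$$
\Pr\big[|Y-\mathbb EY|>\varepsilon\big]\le4\exp\!\big(-K^{1/3}/(28\ell)\big). \tag{C1}
$$

We use this bound, conditionally where indicated, for $J(K+1)+N$ averages. With probability at least $1-2^{-\lambda}$, none of them deviates by more than $\varepsilon$. We work on this event.

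### 2. The hub references

By Eq. (5), an edge $f$ from $\nu$ to $\nu'$ has $\theta_f=\eta_f+\tau_{\nu'}-\tau_\nu$. A path $p$ from $\nu$ to $\nu'$ through one butterfly has $\ell$ distinct edges, so

$$
\mathbb E\,[p]=\rho\,\omega^{\tau_{\nu'}-\tau_\nu}. \tag{C2}
$$

Fix a network $j$ and define $W_a=\operatorname{avg}_c\,g_a(c)\,\omega^{-\tau_c}$. The quantity $\operatorname{avg}_a\,\omega^{\tau_a}W_a$ is an average over all paths of the first loop, with expectation $\rho$. By Eq. (C1), some $a$ satisfies $|W_a|\ge\rho-\varepsilon$.

Now condition on the noise in the first loop. By Eq. (C2), each $T_a$ has conditional expectation $\rho|W_a|^2$, and Eq. (C1) applies to the noise in the second loop. The node $a^*$ selected by the decoder therefore satisfies

$$
\rho|W_{a^*}|^2\ge\rho(\rho-\varepsilon)^2-2\varepsilon .
$$

As $\varepsilon=o(\rho^3)$, this gives $|W_{a^*}|\ge\rho/2$. Write $W_{a^*}=R_je^{\mathrm i\alpha_j}$, with $R_j\ge\rho/2$.

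### 3. The column phases

Condition on the noise in all loops. If $\nu(j,i,k)$ denotes node $k$ of port $(j,i)$, then

$$
\mathbb E\,h_{ji}(k)=\rho R_je^{\mathrm i\alpha_j}\,\omega^{\tau_{\nu(j,i,k)}},\qquad
\theta_{i,k}=\eta_{i,k}+\sum_{j:M_{ji}\neq0}M_{ji}\,\tau_{\nu(j,i,k)}.
$$

Different arms have independent noise. The values of $\tau$ therefore cancel in the expectation of Eq. (7):

$$
\mathbb E\,\Gamma_i=\mu\Big(\prod_{j:M_{ji}\ne0}\rho R_j\Big)\,e^{-\mathrm i(M^{\mathsf T}\alpha)_i}.
$$

The product has at most three factors, so $|\mathbb E\,\Gamma_i|\ge\mu(\rho^2/2)^3\ge K^{-3/20}/9$.

Expanding the $h_{ji}(k)$ writes $\Gamma_i$ as an average, over $k$ and one hub node per arm, of terms of modulus 1. It depends on at most $6K\ell+K$ noise variables, each affecting at most a fraction $1/K$ of the terms. By Eq. (C1), its relative error is at most $9K^{-11/60}$. Hence $\Gamma_i\ne0$ and

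$$
\arg\Gamma_i\equiv-(M^{\mathsf T}\alpha)_i+\zeta_i\pmod{2\pi},\qquad|\zeta_i|\le K^{-1/6}\le\lambda^{-18}.
$$

By Lemma 1, $\Lambda\delta$ is an integer vector in the kernel of $M$, and $\|\Lambda\delta\|_1\le4N\|\delta\|_1\le\lambda^{17}$. It follows that

$$
\langle\varphi,\delta\rangle=\sum_i(\Lambda\delta)_i\arg\Gamma_i\equiv\langle\zeta,\Lambda\delta\rangle\pmod{2\pi},
$$

and the right-hand side is at most $1/\lambda$ in absolute value. ∎

## Appendix D: Proof of Lemma 4

Every possible outcome $\sigma$ equals $Sv\bmod r$ for some $v\in\{0,\dots,63\}^V$. By Eq. (6), $z(v)$ is then a preimage of $y(\sigma)$. This proves the claim for the image and preimage tests.

For the phase test, fix a planted key and set $R(\theta)=\cos\langle\varphi(\theta),\delta\rangle$. By Eq. (3), we must bound the expectation $\mathcal C$ of $(-1)^{\Delta(\mathrm{Inv}(y(\sigma)))}R(\theta)$. Define

$$
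\widehat R(v'-v)=r^{-V}\sum_\theta R(\theta)\,\omega^{\theta\cdot(v'-v)}.
$$

Expanding the Born probabilities and using Eq. (4) gives

$$
\mathcal C=64^{-V}\sum_{v,v':\,Sv\equiv Sv'}(-1)^{\Delta(x(v))+Q(x(v))+Q(x(v'))}\ \widehat R(v'-v), \tag{D1}
$$

where $v,v'$ range over $\{0,\dots,63\}^V$ and the congruence is modulo $r$.

We claim that the sign is $+1$ in every nonzero term. Fix $i\le n$ and add $r/2$ to $\theta_{i,k}$ for all $k$. This negates $\Gamma_i$ and leaves the other $\Gamma_{i'}$ unchanged. Since $(\Lambda\delta)_i=w_i$, it multiplies $R(\theta)$ by $(-1)^{w_i}$, including when $\varphi=\bot$. It also multiplies $\omega^{\theta\cdot(v'-v)}$ by $(-1)^{x_i(v')-x_i(v)}$. This substitution only permutes the terms defining $\widehat R$, so $\widehat R(v'-v)$ vanishes unless

$$
x(v')\equiv x(v)+w\pmod2 .
$$

In that case $Q(x(v))+Q(x(v'))=\Delta(x(v))$, which proves the claim.

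We can therefore drop the sign in Eq. (D1). Writing the constraint $Sv\equiv Sv'$ as the average of $\omega^{\tau\cdot S(v-v')}$ over uniform $\tau$, we obtain

$$
\mathcal C=\mathbb E_\tau\sum_\theta R(\theta)\,\Big|(64r)^{-V/2}\sum_v\omega^{(\theta-S^{\mathsf T}\tau)\cdot v}\Big|^2=\mathbb E_{\tau,\eta}\,R(\eta+S^{\mathsf T}\tau).
$$

Here the components of $\eta$ are independent, and each takes the value $t\in\mathbb Z_r$ with probability $(64r)^{-1}|\sum_{a=0}^{63}\omega^{ta}|^2$. Thus

$$
\mathbb E\,\omega^{\eta_\bullet}=\tfrac1{64}\,\#\{(a,a')\in\{0,\dots,63\}^2:a'=a+1\}=\tfrac{63}{64}.
$$

Lemma 3 now gives $\mathcal C\ge\cos(1/\lambda)-2^{1-\lambda}$. The test is passed with probability $(1+\mathcal C)/2\ge1-\lambda^{-2}$. ∎

## Appendix E: Proof of Lemma 5

### 1. Two consequences of LWE

**Lemma 6.** *Under Assumption 1, the following hold for polynomial-size classical circuits.*

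*(a) They distinguish planted keys from uniform keys with advantage $o(1)$.*

*(b) If such a circuit maps a planted key to $x\in\mathbb Z^n$, a vector $\varphi$ and a flag $\chi\in\{0,1\}$, then*

$$
\big|\mathbb E\big[\chi\,(-1)^{\Delta(x)}\cos\langle\varphi,\delta\rangle\big]\big|=o(1). \tag{E1}
$$

*Proof.* Neither statement involves a trapdoor, so we may take $A$ exactly uniform. We then modify the planted distribution twice.

First, replace $A$ by $BC+F$, where $B\in\mathbb Z_q^{m\times\lambda}$ and $C\in\mathbb Z_q^{\lambda\times n}$ are uniform and $F$ has the Gaussian entries of Assumption 1. By a hybrid argument over the columns, efficient circuits cannot detect this change, even given $w$ and $\xi$. The quantity inside Eq. (E1) is bounded and efficiently computable from $(A,w,\xi)$, so its expectation also changes negligibly.

Second, set $\xi'=\xi+Fw$. All entries of $F$ are at most $\lambda$ in absolute value, except with negligible probability. For fixed such $F$ and any $w$, the vector $\xi'$ is within total variation distance $mn\lambda/(2E+1)\le1/\lambda$ of uniform on $\{-E,\dots,E\}^m$. At a cost of $O(1/\lambda)$, we may thus draw $\xi'$ uniformly and independently, and define $\xi=\xi'-Fw$. We now have

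$$
A=BC+F,\qquad u=-BCw-\xi',\qquad\delta=(w,\,1,\,\xi'-Fw). \tag{E2}
$$

*Proof of (a).* The maps $w\mapsto Cw$ form a universal hash family on binary vectors. By the leftover hash lemma and Eq. (1), we may replace $Cw$ by an independent uniform $h\in\mathbb Z_q^\lambda$. As above, we may also add a Gaussian vector $f$ to $\xi'$ at a cost of $o(1)$. The matrix $(BC+F\,|\,Bh+f)$ is indistinguishable from uniform by Assumption 1. Hence so is the key.

*Proof of (b).* Fix $B,C,F,\xi'$ and the coins of the circuit. By Eq. (E2), its output depends on $w$ only through $h=Cw$. For each value of $h$, the phase $\langle\varphi,\delta\rangle$ is a real affine function of $w$. The indicator of $Cw=h$ is an average of characters of $w$, each multiplied by a constant of modulus 1. Finally, $\Delta(x)$ equals $Q(w)$ plus a linear function of $w$ modulo 2. The contribution of each $h$ to Eq. (E1) is therefore at most

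$$
\sup_{\beta\in\mathbb R^n}\Big|\mathbb E_w\,e^{\mathrm i\langle\beta,w\rangle}(-1)^{Q(w)}\Big|.
$$

This expectation factors over the $n/2$ pairs in $Q$. For some $a,a'$ of modulus 1, each factor has absolute value

$$
\tfrac14|1+a+a'-aa'|\le\tfrac14\big(|1+a|+|1-a|\big)\le2^{-1/2}.
$$

Summing over $h$ gives at most $q^\lambda2^{-n/4}\le2^{-\lambda}$. ∎

### 2. Bounding one stage

For each $\lambda$, fix the stage number, initial memory and coins that maximize the agent's probability of passing. This gives a deterministic polynomial-size circuit family, and it suffices to bound its success probability.

We use one observation in both environments. Suppose that a polynomial-size circuit, given a planted key, finds a preimage $(x,b,e)$ of the agent's $y$ with probability $p'$. Let $\chi$ indicate this event, which can be checked from the key. When $\chi=1$, Eq. (4) lets us replace $\mathrm{Inv}(y)$ by $x$ in Eq. (3). Lemma 6(b) then gives

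$$
\Pr[\text{the phase test accepts}]\le(1-p')+\frac{p'}2+o(1). \tag{E3}
$$

*a. Delayed-LWE.* Let $p$ be the probability of passing the preimage test. Run the agent through its first step, copy its memory, and run its second step on both challenges. The first answer is a preimage with probability $p$, so Eq. (E3) applies to the second answer with $p'=p$.

*b. Cliffwalk-LWE.* Let $p$ be the probability of passing the image test on a uniform key. Apply Assumption 2 to the circuit that maps a key to the agent's $y$, obtaining an extractor $\mathcal E$.

Uniform keys are negligibly close to uniform matrices. By Eq. (2), at most one $t$ satisfies $\|y-(A\,|\,u)t\|_\infty\le L$ for such a key. Hence, with probability at least $p-o(1)$, the extractor returns the part $(x,b)$ of a preimage, from which $e$ follows. This event can be checked from the key alone. By Lemma 6(a), it also has probability at least $p-o(1)$ on a planted key. Thus Eq. (E3) applies with $p'\ge p-o(1)$.

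In both environments, the stage is passed with probability at most

$$
\frac p2+\frac12\Big(1-\frac p2\Big)+o(1)\le\frac34+o(1). \qquad∎
$$

## Appendix F: Proofs of the corollaries

*Corollary 1.* For a depth-$d$ nearest-neighbor circuit on $n'$ qubits of a two-dimensional grid, Ref. [3] estimates the mean of a tensor product of single-qubit operators of norm at most 1. The algorithm achieves additive error $\epsilon$ with probability at least $2/3$, in time $O(n'\epsilon^{-2}2^{O(d^2)})$.

Suppose that the agent makes $T=\mathrm{poly}(\lambda)$ runs in a stage. Taking medians, estimate the mean of each run to error $1/(\lambda T)$ with failure probability at most $1/(\lambda T)$. Sample a $\pm1$ outcome with this mean, clipped to $[-1,1]$. The resulting classical agent simulates the stage within total variation distance $O(1/\lambda)$, from any initial memory. The bound of Lemma 5 therefore carries over. ∎

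*Corollary 2.* A classical sampler within distance $1/5$ would pass a stage with probability at least $4/5-\lambda^{-2}$, contradicting Lemma 5. The quantum bound for valid actions follows from Lemma 4 and Markov's inequality. A classical circuit that finds a valid action with probability $p$ passes with probability at least $9p/10$, so Lemma 5 gives $p\le5/6+o(1)$. ∎
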